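# Counting Tree-Structured Rules Without Overcounting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Russell (1988) showed that a tree-structured bias of bounded branching admits only singly-exponentially many rules, and gave an exact formula for their number. This paper gives a short, complete proof of each result. The formula is usually reached by counting expressions and then correcting for those that denote the same rule. It is shown that no correction is needed if the rules are instead sorted by which inputs they treat as interchangeable. The exponential bound follows by labelling the commas in an expression. The same commas divide the exponent by $k-1$, where $k$ is the degree of branching, and the resulting exponent is close to the best possible.

## 1 Rules and Expressions

A learner may know which quantities determine which others without knowing how they do so. For example, it may know that a goal concept is fixed by a feature $p_3$ and a hidden property, and that the hidden property is fixed by $p_1$ and $p_2$. It then need only consider rules of the form

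$$q=f(g(p_1,p_2),p_3). \tag{1}$$

Russell (1988) calls this a *tree-structured bias*. His main result comes in two forms: an exact count of the rules (his Theorem 3) and a singly-exponential bound (his Theorem 4). We prove both, for arbitrary trees.

The obstacle to an exact count is that a rule has many expressions. Of the 256 choices of $f$ and $g$ in (1), two give the rule $(p_1\vee p_2)\wedge p_3$, while 22 give the rule $p_3$. Russell sets aside constant subfunctions and divides by a redundancy factor for negations. He works through two examples and gives the general proof only as an appeal to induction. Fink and Hannam (2021) reach the same formula in the same way for trees of depth two.

To complete either derivation, one must show that there are no *other* coincidences among expressions. Farhoodi et al. (2019) do this for binary trees, by separate distinctness arguments for the different forms a rule can take.

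We avoid this step by classifying each rule according to its behaviour, so that it cannot be counted twice. The tool is the equivalence relation behind Ashenhurst's (1959) test for decomposing a switching function.

### 1.1 Basic Definitions

- A *tree* is a finite rooted tree whose leaves are distinct boolean features. Its *branches* are the subtrees at the children of the root.
- A *description* for a tree is an assignment of values to its features.
- A *rule* of a tree is a boolean function on descriptions, obtained by placing at each internal node an arbitrary boolean function of that node's children. A tree that is a single leaf $p$ has the four rules *true*, *false*, $p$ and $\neg p$.

Let $X_1,\ldots,X_k$ be the sets of descriptions for the branches. The rules of the tree are then exactly the functions

$$q(x_1,\ldots,x_k)=f(g_1(x_1),\ldots,g_k(x_k)),\qquad x_i\in X_i, \tag{2}$$

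where $f$ is any boolean function and $g_i$ is a rule of branch $i$. (If branch $i$ is a leaf, $g_i$ can be absorbed into $f$.)

**Definition 1 (Split):** A *split* of a tree is the partition of its descriptions into two *sides* made by a nonconstant rule. We do not record which side is true.

### 1.2 Basic Counts

The rules of a tree include both constants and are closed under negation. A tree with $N$ rules therefore has $(N-2)/2$ splits.

Let $A_j$ be the number of boolean functions of $j$ bits that depend on every bit. Sorting all functions of $j$ bits by the set of bits they depend on gives

$$\sum_{i=0}^{j}\binom{j}{i}A_i=2^{2^j}.$$

This is Russell's recurrence, with $A_0=2$, $A_1=2$, $A_2=10$ and $A_3=218$.

## 2 Reading the splits from a rule

The hidden functions $g_i$ in (2) are not determined by $q$. The distinctions that $q$ actually draws within each branch are.

**Definition 2 (Profile):** Let $q$ be a boolean function on $X_1\times\cdots\times X_k$. Two elements of $X_i$ are *interchangeable* if replacing one by the other in position $i$ never changes $q$, whatever the other arguments are. This equivalence relation partitions $X_i$, and the list of the $k$ partitions is the *profile* of $q$. A partition with one class is *trivial*.

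For the rule $(p_1\vee p_2)\wedge p_3$, the profile separates $00$ from $\{01,10,11\}$ in the first branch, and $0$ from $1$ in the second. For the rule $p_3$, the first partition is trivial, whichever of its 22 expressions is used.

## 3 Counting the Rules

In (1), the first branch has 7 splits and the second has 1. There is one profile with no splits, there are eight with one split, and there are seven with two. We will see that each profile with $j$ splits belongs to exactly $A_j$ rules, so the total is $1\cdot2+8\cdot2+7\cdot10=88$.

**Theorem 1** (Russell's Theorem 3): If the branches of a tree have $n_1,\ldots,n_k$ rules, then the number of rules of the tree is

$$\sum_{j=0}^{k}\frac{A_j}{2^j}\,S_j(n_1-2,\ldots,n_k-2),$$

where $S_j$ is the $j$th elementary symmetric polynomial and $S_0=1$.

**Proof:** In a rule (2), elements of $X_i$ with the same value of $g_i$ are interchangeable. Since $g_i$ takes at most two values, the $i$th partition in the profile is either trivial or a split of branch $i$.

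Now prescribe splits for $j$ of the branches, and trivial partitions for the rest. Replacing one argument at a time shows that a rule with this profile is a function of just $j$ bits, namely the sides on which those $j$ arguments lie.

Conversely, every function of these bits is a rule, by (2). The branches share no features, so the bits take all $2^j$ combinations of values. A function of the bits has the prescribed profile exactly when no split has its two sides interchangeable, that is, when it depends on every bit.

Thus exactly $A_j$ rules have this profile. Summing over profiles gives

$$\sum_{J\subseteq\{1,\ldots,k\}}A_{|J|}\prod_{i\in J}\frac{n_i-2}{2},$$

which is the stated formula. □

We turn to the rate of growth. A tree with $n$ leaves has at least $2^n$ rules, since the conjunction of any subset of its features is a rule. The upper bound does not use Theorem 1. It requires $n\ge2$, here as in the original, because a single leaf has four rules.

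**Theorem 2** (Russell's Theorem 4): A tree with $n\ge2$ leaves and at most $k$ children at each node has at most $(2^{2^k})^{n-1}$ rules.

**Proof:** Write the tree as a nested expression like (1), absorbing any one-argument function into an adjacent function. Label each of the $n-1$ commas between consecutive features with the function whose arguments it separates. The labels include every function, so they determine the rule, and each comma has at most $2^{2^k}$ possible labels. □

A function with several commas need not be recorded in full at each of them. Sharing its truth table among them gives nearly the exact exponent.

**Theorem 3:** Under the hypotheses of Theorem 2, the number $N$ of rules satisfies

$$\log_2N\le 2^k\,\frac{n-1}{k-1}.$$

If every internal node has exactly $k$ children, then also

$$\log_2N\ge(2^k-2)\,\frac{n-1}{k-1}.$$

**Proof:** In the expression above, a function of $d\ge2$ arguments has $d-1$ commas and a truth table of $2^d$ bits. The ratio $2^d/(d-1)$ is nondecreasing for integers $d\ge2$. The tables therefore take at most $2^k/(k-1)$ bits per comma, which gives the upper bound.

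For the lower bound, let $s$ and $s_i$ be the numbers of splits of the tree and of its branches. Keeping only the terms $j=0$ and $j=k$ in Theorem 1 gives $s\ge(A_k/2)\,s_1\cdots s_k$. A leaf has one split, and counting commas shows that there are $t=(n-1)/(k-1)$ internal nodes. Hence $N\ge s\ge(A_k/2)^t$. Finally, $A_k\ge2^{2^k-1}$, because a function that is true at an odd number of points depends on every bit. □

**Corollary:** Let the target be a rule of a tree as in Theorem 2, and let $0<\epsilon,\delta<1$. Draw

$$m\ge\frac1\epsilon\left[\ln\frac1\delta+2^k\,\frac{n-1}{k-1}\right]$$

examples independently from any fixed distribution. With probability greater than $1-\delta$, every rule of the tree that agrees with the target on these examples has error less than $\epsilon$ under that distribution.

**Proof:** We use the argument of Blumer et al. (1987). A rule with error at least $\epsilon$ agrees with all the examples with probability at most $e^{-\epsilon m}$. Put $B=2^k(n-1)/(k-1)$. By Theorem 3, the probability that some such rule does so is at most $2^Be^{-\epsilon m}\le\delta(2/e)^B<\delta$. □

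Russell's corollary has $2^k(n-1)$ in place of $B$, and so follows from this one.

## 4 Discussion

The main saving is in Theorem 1. The earlier route must remove constant subfunctions, account for negations in both the inner and the outer functions, and then prove that the remaining expressions denote distinct rules. Here the profile is defined from the rule, so rules with different profiles are automatically distinct, and rules with the same profile are simply truth tables. The proof uses no induction on the tree, no uniqueness lemma, and no case analysis of the function at the root.

The saving in Theorem 2 is small, since Russell's proof is already three sentences long. It combines a bound on the number of internal nodes with a product inequality iterated through the tree. The commas replace both steps with one labelling, but the idea of charging for one truth table per node is his.

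Networks of arbitrary two-input gates were counted by Butler (1975), and Farhoodi et al. (2019, Corollary 6.2) give the value $(2\cdot6^n+8)/5$ for every binary tree with $n$ leaves. This now takes one line. In terms of splits, Theorem 1 reads $s=s_1+s_2+5s_1s_2$, or

$$1+5s=(1+5s_1)(1+5s_2).$$

A leaf contributes 6, so $1+5s=6^n$, and $N=2s+2$ has the stated value. The cases $n=3$ and $n=4$ give Russell's figures of 88 and 520.

These results concern the number of examples needed. For efficient algorithms that learn with a tree-structured bias from examples and membership queries, see Tadepalli and Russell (1998).

## 5 Acknowledgements

Theorems 1 and 2 are due to Russell. Interchangeability is classical: Ashenhurst's test says that $q(x,y)$ has the form $f(g(x),y)$, with $g$ boolean, exactly when the values of $x$ fall into at most two classes. Counting the nodes of a tree by the gaps between its leaves is folklore. The contribution here is to use these devices for direct proofs of Russell's theorems. Butler (1977) treats related counts for multivalued gates. I have not seen the full text of either of his papers, and claim no priority over them for the use of partitions in such counts.
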